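# Linear Filters Preserving Wide-sense Ergodicity, Applied to Covariance-based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear filters preserve wide-sense ergodicity, that is, almost sure convergence of the sample mean and sample auto-covariances. For white noise inputs, and for the class of inputs with bounded spectral density, we give a complete answer. A filter $\psi\in\ell^2(\mathbb Z)$ has this property if and only if its gain agrees almost everywhere with a Riemann integrable function and $\sum_j\psi_j^2\log(2+|j|)<\infty$. In particular, absolute summability is neither necessary nor sufficient, the phase of the filter matters, and every filter with unbounded gain fails. We also find the exact range over which the output's empirical variance can oscillate, and the sharp decay rate of the filter's tails when the input spectrum is arbitrary. As an application, we determine the filters after which covariance-based offline clustering remains strongly consistent.

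**MSC (2020):** 60G10 · 60F15 · 62M10 · 62H30

## 1 Introduction

Consistent clustering of stochastic processes rests on ergodicity: one long path must reveal the features by which the paths are grouped. Khaleghi et al. (2016) group strict-sense stationary ergodic processes by their laws. Peng et al. (2019) drop strict stationarity and group paths by their means and covariances. They work with the following class, which we index by $\mathbb Z$ so that filters can act on it.

**Definition 1.1 (Wide-sense stationary ergodic process).** Let $X=\{X_t\}_{t\in\mathbb Z}$ be real and wide-sense stationary, with mean $\mu$ and auto-covariance $\gamma$. We call $X$ *wide-sense stationary ergodic* (WSE) if, almost surely,
$$
\frac1n\sum_{t=1}^nX_t\to\mu,\qquad \frac1n\sum_{t=1}^n(X_t-\mu)(X_{t+h}-\mu)\to\gamma(h)\quad\text{for all }h\ge0.
$$
An *ergodic white noise* is a WSE process with $\mu=0$ and $\gamma(h)=\mathbf 1_{\{h=0\}}$.

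To produce members of this class, Peng et al. (2019, Example 2) pass a white noise through an $AR(1)$ filter. This suggests a question: **which filters turn every ergodic white noise into a WSE process?**

By a *filter* we mean a real sequence $\psi\in\ell^2(\mathbb Z)$. Its output and transfer function are the mean-square limits
$$
(\psi*X)_t=\sum_j\psi_jX_{t-j},\qquad \Psi(\theta)=\sum_j\psi_je^{-ij\theta},
$$
and $|\Psi|$ is its *gain*. The output is defined when $X$ is centered with bounded spectral density, or when $\psi\in\ell^1$. It is wide-sense stationary, but its ergodicity faces two obstacles.

**Obstacle 1.** Ergodicity of the input gives only weak convergence of its periodogram. The input's energy may still concentrate on a finely spread set of frequencies where the gain is atypical.

**Obstacle 2.** Short bursts at distant times are invisible in the input's time averages. Long delays in the filter may carry them into the observation window.

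We show that these are the only obstacles. Call $\psi$ *admissible* if it satisfies both of the following conditions.

- **(R)** The gain $|\Psi|$ agrees almost everywhere with a bounded Riemann integrable function.
- **(L)** $\sum_j\psi_j^2\log(2+|j|)<\infty$.

Our main result, Theorem 2.7, states that the filters in question are exactly the admissible ones.

### 1.1 Preliminary Results: Filtering Stationary Processes

In the strict sense there is no obstacle. A filtered strictly stationary ergodic process is again strictly stationary ergodic, and Birkhoff's theorem applies. We use this for stationary Gaussian processes with a spectral density, which are ergodic (Maruyama, 1949) and hence WSE.

Strong laws for sample covariances of linear processes were proved by Hannan and Heyde (1972), Phillips and Solo (1992) and Kouritzin (1995). They assume independent or martingale-difference innovations. For general wide-sense stationary processes, Gaposhkin (1977) characterized the strong law for the sample *mean*; see also Houdré and Lacey (1996).

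The closest work concerns signals with time-averaged correlations. Sufficient conditions for filters to preserve such signals go back to Wiener (1930), and Mäkilä et al. (1998) study linear systems on deterministic bounded-power signals. Ljung (1999, Chapter 2) shows that $\ell^1$ filters preserve quasi-stationarity, which is defined through time averages of *expected* products. The almost sure analogue of this last statement turns out to be false (Example 3). We know of no earlier necessary and sufficient condition for the class in Definition 1.1.

Some of our devices have precedents. Condition (R) parallels the theorem of de Bruijn and Post (1968) that only Riemann integrable functions can be averaged along every equidistributed sequence. Long, rare switches with non-summable probabilities, as in Section 2.2, also appear in Yao (2026). The selection of scales by entropy in Lemma 2.4 is in the spirit of Tao (2016).

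### 1.2 Statistical Setting: Empirical Power and Darboux Integrals

Let $\lambda$ be normalized Lebesgue measure on the circle $\mathbb T=[-\pi,\pi)$. The spectral measure $F$ of a process is defined by $\gamma(h)=\int e^{ih\theta}\,dF$, and densities are taken with respect to $\lambda$. We write $\|\cdot\|$ for the $\ell^2$ norm. The *empirical power* of a sequence $x$ is
$$
S_n(x)=\frac1n\sum_{t=1}^nx_t^2.
$$
Note that $\sqrt{S_n}$ is a seminorm.

Put $g=|\Psi|^2$, and let $\mathcal P_N$ be the partition of $\mathbb T$ into $N$ equal arcs. Let $\underline g_k$ and $\overline g_k$ be the step functions equal, on each arc of $\mathcal P_{2^k}$, to the essential infimum and supremum of $g$ on that arc. The *essential Darboux integrals* are the monotone limits
$$
\underline I=\lim_k\int\underline g_k\,d\lambda,\qquad \overline I=\lim_k\int\overline g_k\,d\lambda .
$$
Then $\underline I\le\|\psi\|^2\le\overline I$, and $\overline I=\infty$ exactly when $\Psi\notin L^\infty$. Moreover,
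$$
\text{(R) holds if and only if }\ \underline I=\overline I. \tag{1.1}
$$
Indeed, the essential Darboux sums lie between the ordinary Darboux sums of any version of $g$. Conversely, if $\underline I=\overline I$, then $\inf_k\overline g_k$ is a version of $g$ lying everywhere between $\underline g_k$ and $\overline g_k$, so it is Riemann integrable.

**Lemma 1.2.** *Let $x$ be a real sequence and $F$ a finite symmetric measure on $\mathbb T$. Suppose that $n^{-1}\sum_{t=1}^nx_tx_{t+h}\to\int e^{ih\theta}dF$ for all $h\ge0$.*

1. *The periodogram measures $dF_n=n^{-1}\big|\sum_{t=1}^nx_te^{-it\theta}\big|^2d\lambda$ converge weakly to $F$.*
2. *If $F(\{0\})=0$, then $n^{-1}\sum_{t=1}^nx_t\to0$.*

*Proof.* Since $S_n(x)$ converges, $x_n^2/n\to0$, so boundedly many boundary terms do not affect the limits. The $h$th Fourier coefficient of $F_n$ is $n^{-1}\sum_{t=1}^{n-h}x_tx_{t+h}$. This proves the first claim.

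For the second, replace $x_t$ by $(x_t+\dots+x_{t+H-1})/H$ and apply the Cauchy–Schwarz inequality:
$$
\limsup_n\Big|\frac1n\sum_{t=1}^nx_t\Big|^2\le\int\Big|\frac1H\sum_{h=0}^{H-1}e^{ih\theta}\Big|^2dF .
$$
The right-hand side tends to $F(\{0\})$ as $H\to\infty$. ∎

Every centered WSE process has $F(\{0\})=0$, because its sample mean converges in $L^2$ to a limit of variance $F(\{0\})$.

## 2 Ergodicity-preserving Filters

### 2.1 Sufficiency of the Two Conditions

We compare filtering followed by truncation with truncation followed by filtering. Let $\mathbf 1_n$ be the indicator of $\{1,\dots,n\}$, and put
$$
\Delta_n=\|\mathbf 1_n(\psi*X)-\psi*(\mathbf 1_nX)\|^2
=\sum_t\Big(\sum_j\psi_jX_{t-j}\big(\mathbf 1_n(t)-\mathbf 1_n(t-j)\big)\Big)^2. \tag{2.1}
$$
For fixed $j$, the difference of indicators is nonzero for exactly $2\min(|j|,n)$ values of $t$.

**Lemma 2.1.** *Suppose $\mathbb E\Delta_n\le\delta(n)$, where $\delta$ is non-decreasing and $\sum_n\delta(n)/n^2<\infty$. Let $F_n$ be the periodogram measures of $X$. Then, almost surely,*
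$$
\liminf_n\int g\,dF_n\le\liminf_nS_n(\psi*X)\le\limsup_nS_n(\psi*X)\le\limsup_n\int g\,dF_n.
$$

*Proof.* By Parseval's identity and the triangle inequality,
$$
\Big|S_n(\psi*X)^{1/2}-\Big(\int g\,dF_n\Big)^{1/2}\Big|\le(\Delta_n/n)^{1/2}.
$$
Fix $\beta>1$ and let $N_k=\lceil\beta^k\rceil$. The assumptions on $\delta$ give $\sum_k\delta(N_k)/N_k<\infty$. Hence $\Delta_{N_k}/N_k\to0$ almost surely.

For $N_k\le n\le N_{k+1}$ we have
$$
\frac{N_k}{N_{k+1}}S_{N_k}\le S_n\le\frac{N_{k+1}}{N_k}S_{N_{k+1}}.
$$
So the claimed bounds hold up to a factor $\beta$. Let $\beta\downarrow1$ along a sequence. ∎

**Proposition 2.2.** *Suppose that $\Psi\in L^\infty$ and that (L) holds. Let $X$ be centered and WSE, with bounded spectral density $f$. Then, almost surely, for every $k$,*
$$
\int\underline g_kf\,d\lambda\le\liminf_nS_n(\psi*X)\le\limsup_nS_n(\psi*X)\le\int\overline g_kf\,d\lambda. \tag{2.2}
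$$
*If (R) also holds, then $\psi*X$ is WSE.*

*Proof.* Since $\mathbb E(\sum_sc_sX_s)^2\le\|f\|_\infty\sum_sc_s^2$, formula (2.1) gives
$$
\mathbb E\Delta_n\le\delta(n):=2\|f\|_\infty\sum_j\min(|j|,n)\psi_j^2.
$$
For $j\ne0$ we have $\sum_n\min(|j|,n)/n^2\le2+\log|j|$. By (L), Lemma 2.1 applies. The measure $F$ has no atoms, so Lemma 1.2 gives $F_n(J)\to F(J)$ for every arc $J$. As $\underline g_k\le g\le\overline g_k$ holds $F_n$-almost everywhere, (2.2) follows.

Now assume (R) and write $Y=\psi*X$. By (1.1) and (2.2), $S_n(Y)\to\int gf\,d\lambda=\mathbb EY_0^2$ almost surely. The process $Y_t+Y_{t+h}$ is obtained from $X$ by the transfer function $(1+e^{ih\theta})\Psi$, which is also admissible. Its empirical power therefore converges to its variance. The identity
$$
2Y_tY_{t+h}=(Y_t+Y_{t+h})^2-Y_t^2-Y_{t+h}^2 \tag{2.3}
$$
gives convergence of the sample auto-covariances. Lemma 1.2 gives convergence of the sample mean. ∎

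### 2.2 A White Noise Adapted to the Gain

**Proposition 2.3.** *For every filter $\psi$ there is an ergodic white noise $Z$ such that, almost surely,*
$$
\liminf_nS_n(\psi*Z)\le\underline I,\qquad\limsup_nS_n(\psi*Z)\ge\overline I.
$$

*Proof.* **Step 1: spectral densities.** For $k\ge1$ and $J\in\mathcal P_{2^k}$, choose sets $A_J^\pm\subset J$ of positive measure such that
$$
g\le\underline g_k+1/k\ \text{ on }A_J^-,\qquad g\ge\min\{\overline g_k-1/k,\ k2^k\}\ \text{ on }A_J^+.
$$
Let $u_k^\pm$ be the even part of $\sum_J\frac{\lambda(J)}{\lambda(A_J^\pm)}\mathbf 1_{A_J^\pm}$. It is a bounded probability density. Before symmetrization it gives mass $\lambda(J)$ to each $J$, so its Fourier coefficients satisfy
$$
|\widehat{u_k^\pm}(h)|\le2\pi|h|2^{-k}\qquad(h\ne0). \tag{2.4}
$$
Since $g$ is even,
$$
\limsup_k\int gu_k^-\,d\lambda\le\underline I,\qquad\liminf_k\int gu_k^+\,d\lambda\ge\overline I. \tag{2.5}
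$$
(If $g\notin L^\infty$, a single arc contributes at least $k$ to the second integral.)

List $u_1^-,u_1^+,u_2^-,u_2^+,\dots$, repeating each function $u$ exactly $\lceil2\|u\|_\infty\rceil$ times. Call the resulting sequence $f_1,f_2,\dots$, and set
$$
M_l=\|f_l\|_\infty\ge1,\qquad p_l=\frac1{2M_l},\qquad f_l'=\frac{1-p_lf_l}{1-p_l},\qquad\sigma_l^2=\int gf_l\,d\lambda.
$$
Then $f_l'$ is an even probability density bounded by $2$, and $|\widehat{f_l'}(h)|\le|\widehat{f_l}(h)|$ for $h\ne0$. The series $\sum p_l$ diverges over the indices of each sign.

**Step 2: the noise.** Take, independently:

- an i.i.d. standard normal sequence $W$;
- Bernoulli variables $B_l$ with parameters $p_l$;
- centered stationary Gaussian processes $G^l$ and $H^l$ with spectral densities $f_l$ and $f_l'$.

Choose integers $N_0<N_1<\cdots$ inductively, with $N_l\ge M_{l+1}^8$, so that for $l\ge1$
$$
\mathbb P\big(|S_{N_l}(\psi*G^l)^{1/2}-\sigma_l|>2^{-l}\big)\le2^{-l},\qquad
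\frac{2M_l}{N_l}\sum_{t=1}^{N_l}\sum_{s\notin(N_{l-1},N_l]}\psi_{t-s}^2\le8^{-l}. \tag{2.6}
$$
The first condition holds for large $N_l$ by Gaussian ergodicity. So does the second, because the double sum is at most $\sum_j\psi_j^2\min(N_{l-1}+|j|,N_l)=o(N_l)$.

Define $Z_t=W_t$ for $t\le N_0$, and
$$
Z_t=B_lG^l_t+(1-B_l)H^l_t\qquad\text{for }N_{l-1}<t\le N_l.
$$
The blocks are independent and $p_lf_l+(1-p_l)f_l'=1$. Thus $Z$ is a white noise of variance one.

**Step 3: ergodicity.** Condition on all the $B_l$ and fix $h\ge0$. Then $Z$ is centered Gaussian, and by (2.4) the conditional mean of $Z_tZ_{t+h}$ tends to $\mathbf 1_{\{h=0\}}$ as $t\to\infty$.

The conditional covariance matrix of $(Z_1,\dots,Z_n)$ has operator norm at most $2n^{1/8}$. Hence $\sum_{t=1}^nZ_tZ_{t+h}$, minus its conditional mean, has the law of
$$
\sum_{j=1}^{n+h}c_j(\xi_j^2-1),\qquad |c_j|\le2(n+h)^{1/8},
$$
with $\xi_j$ i.i.d. standard normal. Its fourth moment is at most $60(\sum_jc_j^2)^2=O(n^{5/2})$. By Markov's inequality and the Borel–Cantelli lemma, the centered sum is almost surely $o(n)$. Together with Lemma 1.2, this shows that $Z$ is WSE.

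**Step 4: the output.** Given $B_l=1$, the process $Z-G^l$ vanishes on the $l$th block. Outside that block, $Z$ is white and independent of $(B_l,G^l)$. So the conditional covariance operator of $Z-G^l$ has norm at most $1+M_l\le2M_l$. By (2.6) and Markov's inequality,
$$
\mathbb P\big(B_l=1,\ S_{N_l}(\psi*(Z-G^l))>4^{-l}\big)\le2^{-l}.
$$
Therefore, almost surely, all large $l$ with $B_l=1$ satisfy
$$
|S_{N_l}(\psi*Z)^{1/2}-\sigma_l|\le2^{1-l}.
$$
By the second Borel–Cantelli lemma, $B_l=1$ for infinitely many indices of each sign. Now apply (2.5). ∎

### 2.3 A White Noise Adapted to the Long Delays

Suppose the coefficients at lags of order $2^q$ have energy $a$. A burst of probability about $a$ at that distance can visibly change the output. We will fit about $q$ such bursts, aimed at observation windows of different lengths, without exceeding the identity covariance. This accounts for the logarithm in (L). The next lemma supplies orthogonal subspaces to hold the bursts.

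Throughout this subsection, $b=2^{10}$ and $n_k=b^k/64$.

**Lemma 2.4.** *Let $\phi$ be a filter with $a=\|\phi\|^2>0$, whose transfer function satisfies $|\Phi|^2\le\Lambda a$. Put $v_t=(\phi_{t-s})_{s\in\mathbb Z}$. There are mutually orthogonal projections $Q_k$, $k\ge1$, on complex $\ell^2(\mathbb Z)$, with $\operatorname{rank}Q_k\le b^k$, such that*
$$
\|Q_kv_t\|^2\ge a/2\qquad\text{whenever }n_k/2<t\le n_k, \tag{2.7}
$$
*for all but at most $32\log\Lambda$ values of $k$.*

*Proof.* Identify $\ell^2(\mathbb Z)$ with $L^2(\lambda)$ through $x\mapsto\sum_sx_se^{is\theta}$. Then $v_t$ becomes $e^{it\theta}\Phi$. For $k\ge0$, let $\Pi_k$ be the orthogonal projection onto the span of $\{\Phi\mathbf 1_J:J\in\mathcal P_{b^k}\}$. These spaces increase with $k$. Set $Q_k=\Pi_k-\Pi_{k-1}$.

Let $\rho=|\Phi|^2/a$, a probability density bounded by $\Lambda$. Let $\rho_k$ be obtained by averaging $\rho$ over each arc of $\mathcal P_{b^k}$, and put $E_k=\int\rho_k\log\rho_k\,d\lambda$. Then $E_0=0$ and $E_k\le\log\Lambda$. By Pinsker's inequality,
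$$
\|\rho_k-\rho_{k-1}\|_{L^1}^2\le2\int\rho_k\log\frac{\rho_k}{\rho_{k-1}}\,d\lambda=2(E_k-E_{k-1}).
$$
Hence $\|\rho_k-\rho_{k-1}\|_{L^1}\le1/4$ for all but at most $32\log\Lambda$ values of $k$. Fix a value of $k$ satisfying this bound, and let $n_k/2<t\le n_k$.

On an arc of $\mathcal P_{b^k}$, the function $e^{it\theta}$ differs from its midpoint value by at most $\pi t/b^k\le\pi/64$. Thus
$$
\|v_t-\Pi_kv_t\|^2\le a(\pi/64)^2. \tag{2.8}
$$
Next, omitting arcs on which $\rho$ has zero mass,
$$
\frac{\|\Pi_{k-1}v_t\|^2}{a}=\sum_{J\in\mathcal P_{b^{k-1}}}\frac{|\int_Je^{it\theta}\rho\,d\lambda|^2}{\int_J\rho\,d\lambda}\le\sum_{J\in\mathcal P_{b^{k-1}}}\Big|\int_Je^{it\theta}\rho\,d\lambda\Big|.
$$
In the last sum write $\rho=(\rho-\rho_k)+(\rho_k-\rho_{k-1})+\rho_{k-1}$.

- The first part integrates to zero on each arc of $\mathcal P_{b^k}$. It contributes at most $(\pi/64)\|\rho-\rho_k\|_{L^1}\le\pi/32$.
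- The second part contributes at most $1/4$.
- The third part is constant on each $J$, and these constants sum to $b^{k-1}$. Since $|\int_Je^{it\theta}d\lambda|\le1/(\pi t)$, it contributes at most $b^{k-1}/(\pi t)\le1/(8\pi)$.

Combining these bounds with (2.8) and Pythagoras' theorem,
$$
\frac{\|Q_kv_t\|^2}{a}\ge1-\Big(\frac\pi{64}\Big)^2-\frac\pi{32}-\frac14-\frac1{8\pi}>\frac12.\qquad∎
$$

**Proposition 2.5.** *If $\Psi\in L^\infty$ and (L) fails, there is an ergodic white noise $Z$ such that $\limsup_nS_n(\psi*Z)=\infty$ almost surely.*

*Proof.* By scaling, assume $\|\Psi\|_\infty=1$, so that $\|\psi\|\le1$.

**Step 1: selecting the lags.** Let
$$
\Theta_N(j)=2\Big(1-\frac{|j|}{2N}\Big)_+-\Big(1-\frac{|j|}N\Big)_+,\qquad\chi_q=\Theta_{2^{q+1}}-\Theta_{2^{q-1}}\quad(q\ge1).
$$
The cutoff $\chi_q$ is even, takes values in $[0,1]$, and is $2^{1-q}$-Lipschitz. It equals $1$ for $2^q\le|j|\le2^{q+1}$ and vanishes outside
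$$
D_q=\{j:2^{q-1}<|j|<2^{q+2}\}.
$$
Fejér kernels have $L^1$ norm one, so the transfer function of $\chi_q\psi$ is bounded by $6$.

Put $a_q=\|\chi_q\psi\|^2\le1$. The failure of (L) gives $\sum_qqa_q=\infty$. Since $\sum_qq\cdot q^{-3}<\infty$, there is a set $\mathcal Q$, contained in one residue class modulo $3$, such that
$$
a_q\ge q^{-3}\ \text{ for }q\in\mathcal Q,\qquad\sum_{q\in\mathcal Q}qa_q=\infty.
$$
The sets $D_q$, $q\in\mathcal Q$, are disjoint. Below we discard finitely many elements of $\mathcal Q$ whenever $q$ needs to be large.

**Step 2: covariances of the bursts.** Apply Lemma 2.4 to $\phi=\chi_q\psi$ with $\Lambda=36q^3$, obtaining projections $Q_{q,k}$. Let $K_q$ be the set of $k\le q/20$ satisfying (2.7). For large $q$ we have $\#K_q\ge q/40$. Also $n_k\le b^k\le2^{q/2}$ for $k\in K_q$.

For $k\in K_q$, let $\Sigma_{q,k}$ be the real symmetric matrix of the quadratic form $x\mapsto\|Q_{q,k}(\chi_qx)\|^2$ on real sequences. It is non-negative definite and supported on $D_q\times D_q$. Orthogonality and the rank bound give
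$$
\sum_{k\in K_q}\Sigma_{q,k}\le\mathrm{Id},\qquad\sum_{k\in K_q}\operatorname{tr}\Sigma_{q,k}\le\sum_{k\in K_q}b^k\le2^{1+q/2}. \tag{2.9}
$$

Let $r_t=(\psi_{t-s})_s$, and let $v_t$ be as in Lemma 2.4. For $n_k/2<t\le n_k$ and large $q$, the Lipschitz bound on $\chi_q$ gives
$$
\|\chi_qr_t-v_t\|\le t2^{1-q}\le2^{1-q/2}\le\sqrt{a_q}/5.
$$
By (2.7), for these $t$,
$$
r_t^T\Sigma_{q,k}r_t\ge\big(2^{-1/2}-1/5\big)^2a_q\ge a_q/4. \tag{2.10}
$$

**Step 3: the noise.** Set
$$
\varepsilon_q=\Big(1+\sum_{l\in\mathcal Q,\,l\le q}la_l\Big)^{-1},\qquad p_q=\varepsilon_qa_q\in(0,1).
$$
Then $\varepsilon_q\to0$, and $\sum_{q\in\mathcal Q}qp_q=\infty$ by the Abel–Dini theorem.

Let $\alpha=(q,k)$ range over $q\in\mathcal Q$ and $k\in K_q$. Take, independently:

- Bernoulli variables $B_\alpha$ with parameters $p_q$;
- centered Gaussian vectors $V_\alpha$ with covariances $\Sigma_\alpha$;
- a centered Gaussian sequence $G$ with covariance $\mathrm{Id}-\sum_\alpha\Sigma_\alpha$, which is non-negative definite by (2.9) and the disjointness of the $D_q$.

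Define
$$
Z=G+\sum_\alpha p_q^{-1/2}B_\alpha V_\alpha,\qquad W=G+\sum_\alpha V_\alpha.
$$
Each coordinate involves finitely many terms. Both processes are centered with identity covariance. Since $W$ is Gaussian, it is i.i.d. standard normal.

We have $\mathbb E(p_q^{-1/2}B_\alpha-1)^2\le2$, so (2.9) gives
$$
\mathbb E\sum_{s\in D_q}(Z_s-W_s)^2\le2^{2+q/2}.
$$
Outside the sets $D_q$, the processes $Z$ and $W$ agree. Hence $\sum_s(Z_s-W_s)^2/(1+|s|)<\infty$ almost surely, and Kronecker's lemma gives $S_n(Z-W)\to0$. By the Cauchy–Schwarz inequality, the sample mean and auto-covariances of $Z$ have the same limits as those of $W$. Thus $Z$ is an ergodic white noise.

**Step 4: the output.** By (2.10), $\mathbb ES_{n_k}(\psi*V_\alpha)\ge a_q/8$. A centered Gaussian vector $y$ satisfies $\mathbb E\|y\|^4\le3(\mathbb E\|y\|^2)^2$. The Paley–Zygmund inequality therefore shows that the independent events
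$$
A_\alpha=\{B_\alpha=1,\ S_{n_k}(\psi*V_\alpha)\ge a_q/16\}
$$
satisfy $\mathbb P(A_\alpha)\ge p_q/12$. These probabilities have infinite sum, so infinitely many $A_\alpha$ occur almost surely.

Fix $C>0$. Among the pairs with $1/(16\varepsilon_q)\ge C$, let $\alpha^*$ be the first, in lexicographic order, for which $A_\alpha$ occurs. On the event $\{\alpha^*=\alpha\}$ we have
$$
\psi*Z=R+y,\qquad y=p_q^{-1/2}\,\psi*V_\alpha,\qquad S_{n_k}(y)\ge C,
$$
where $R$ does not involve $V_\alpha$. By the parallelogram identity, at least one of $S_{n_k}(R+y)$ and $S_{n_k}(R-y)$ is at least $C$. Replacing $V_\alpha$ by $-V_\alpha$ preserves the joint law and leaves $\alpha^*$ unchanged. Consequently,
$$
\mathbb P\big(\alpha^*=\alpha,\ S_{n_k}(\psi*Z)\ge C\big)\ge\tfrac12\,\mathbb P(\alpha^*=\alpha).
$$
Summing over $\alpha$ and letting $C\to\infty$ gives $\mathbb P(\sup_nS_n(\psi*Z)=\infty)\ge1/2$.

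Finally, $Z$ consists of independent finite blocks: the sets $D_q$, $q\in\mathcal Q$, and the single coordinates outside them. Setting finitely many blocks to zero changes $\psi*Z$ by an $\ell^2$ sequence, which does not affect this event. By Kolmogorov's zero–one law its probability is one. ∎

### 2.4 The Characterization

We first describe how far the empirical power of a filtered ergodic white noise can stray from its variance.

**Theorem 2.6.** *Let $\psi$ be a filter.*

1. *If $\Psi\in L^\infty$ and (L) holds, then every ergodic white noise $Z$ satisfies, almost surely,*
$$
\underline I\le\liminf_nS_n(\psi*Z)\le\limsup_nS_n(\psi*Z)\le\overline I.
$$
*Some ergodic white noise attains both outer bounds almost surely.*
2. *Otherwise, some ergodic white noise $Z$ satisfies $\limsup_nS_n(\psi*Z)=\infty$ almost surely.*

*Proof.* Part 1 follows from Proposition 2.2 with $f=1$ and Proposition 2.3. Part 2 follows from Proposition 2.3 if $\Psi\notin L^\infty$, and from Proposition 2.5 otherwise. ∎

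**Theorem 2.7.** *Fix an even function $f$ with $0<c\le f\le C<\infty$. For a filter $\psi$, the following are equivalent.*

- *(a) $\psi$ satisfies (R) and (L).*
- *(b) $\psi*X$ is WSE for every centered WSE process $X$ with bounded spectral density.*
- *(c) $\psi*X$ is WSE for every centered WSE process $X$ with spectral density $f$.*
- *(d) $\psi*Z$ is WSE for every ergodic white noise $Z$.*

*Proof.* Proposition 2.2 shows that (a) implies (b), and (b) clearly implies (c) and (d).

Suppose (a) fails. By Theorem 2.6 and (1.1), there are an ergodic white noise $Z$ and a constant $\eta>0$ such that
$$
\limsup_n\big|S_n(\psi*Z)-\|\psi\|^2\big|>\eta\quad\text{almost surely}. \tag{2.11}
$$
So (d) fails.

Let $G$ be an independent centered stationary Gaussian process with spectral density $f-c$, and put $X^\pm=\sqrt c\,Z\pm G$. For each $h\in\mathbb Z$, the variables $Z_tG_{t+h}$ are centered and uncorrelated, with constant variance. Their averages tend to zero almost surely by Rajchman's strong law. Thus $X^+$ and $X^-$ are WSE with spectral density $f$. Moreover,
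$$
S_n(\psi*X^+)+S_n(\psi*X^-)=2c\,S_n(\psi*Z)+2S_n(\psi*G).
$$
The process $\psi*G$ is WSE. If both $\psi*X^\pm$ were WSE, this identity would give $S_n(\psi*Z)\to\|\psi\|^2$, contradicting (2.11). So (c) fails. ∎

## 3 Inputs with Arbitrary Spectrum

The inputs of Section 2 exclude periodic components and long memory, such as the increments of self-similar processes with $H>1/2$. For arbitrary WSE inputs we find the exact rate at which the tails of a filter must be required to decay.

**Theorem 3.1.** *Let $(\tau_n)_{n\ge1}$ decrease to zero. The following are equivalent.*

- *(a) Every filter with $\sum_{|j|\ge n}|\psi_j|\le\tau_n$ for all $n\ge1$ maps every WSE process to a WSE process.*
- *(b) $\sum_n\tau_n^2/n<\infty$.*

*Proof.* Assume (b). After subtracting its mean, we may take $X$ centered. Apply Minkowski's inequality to (2.1), and use $\sqrt m\le\sum_{r\le m}r^{-1/2}$:
$$
\mathbb E\Delta_n\le2\gamma(0)\Big(\sum_j|\psi_j|\sqrt{\min(|j|,n)}\Big)^2\le\delta(n):=2\gamma(0)\Big(\sum_{r=1}^n\frac{\tau_r}{\sqrt r}\Big)^2.
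$$
By Hardy's inequality,
$$
\sum_n\frac{\delta(n)}{n^2}\le8\gamma(0)\sum_r\frac{\tau_r^2}r<\infty.
$$
Since $g$ is continuous, Lemmas 1.2 and 2.1 give $S_n(\psi*X)\to\int g\,dF$ almost surely. The tails of the filter $(\psi_j+\psi_{j+h})_j$ also satisfy the summability in (b), so (2.3) handles the auto-covariances. The output's spectral measure $g\,dF$ has no atom at zero, so Lemma 1.2 handles the mean.

Now suppose (b) fails. Then all $\tau_n$ are positive, and we may scale so that $\tau_1=1$. For $q\ge0$ let $N_q=\max\{n:\tau_n\ge2^{-q}\}$, and define
$$
\psi_j=\sum_{q\ge0}2^{-q-1}\mathbf 1_{\{j=N_q\}}.
$$
Let $q(n)$ be the least $q\ge0$ with $2^{-q}\le\tau_n$. Then $\sum_{j\ge n}\psi_j=2^{-q(n)}\le\tau_n$. Also $\tau_n\le2^{1-q(n)}$ and $n\le N_{q(n)}$, so
$$
\infty=\sum_n\frac{\tau_n^2}n\le4\sum_{q\ge0}4^{-q}(1+\log N_q).
$$
Thus $\psi$ violates (L), and Proposition 2.5 shows that (a) fails. ∎

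For example, tails of order $(\log n)^{-\beta}$ guarantee preservation of wide-sense ergodicity exactly when $\beta>1/2$.

## 4 Examples and Application to Clustering

### 4.1 Examples of Filters

We use a classical reformulation of (L). By Parseval's identity,
$$
\int_0^\pi\|\Psi(\cdot+h)-\Psi\|_{L^2}^2\frac{dh}h=4\sum_j|\psi_j|^2\int_0^\pi\sin^2\frac{jh}2\,\frac{dh}h\asymp\sum_j|\psi_j|^2\log(1+|j|). \tag{4.1}
$$

**Example 1 (ARMA and low-pass filters).** Causal ARMA filters have exponentially small tails, so by Theorem 3.1 they preserve every WSE process. This confirms Example 2 of Peng et al. (2019) whenever the driving noise is ergodic. Their particular noise $\sqrt2\cos(tU)$ is not, since its sample auto-covariances converge to $\cos(hU)$. The ideal low-pass filter has a step function as its gain and $\psi_j=O(1/|j|)$. It is admissible, although not absolutely summable.

**Example 2 (Long memory).** For $|d|<1/2$, the fractional filter $\Psi=(1-e^{-i\theta})^{-d}$ has $\psi_j=O(j^{d-1})$ and so satisfies (L). It is admissible exactly when $d\le0$. For $d>0$, some ergodic white noise makes the output's empirical power almost surely unbounded. The same holds for every filter producing the covariance of fractional Gaussian noise with $H>1/2$, whose spectral density is unbounded.

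**Example 3 (A stable causal filter).** Let $\psi_j=2^{-q}$ when $j=2^{4^q}$ for some $q\ge1$, and $\psi_j=0$ otherwise. The output is a convex combination of past inputs. Nevertheless (L) fails, so some ergodic white noise yields an output with unbounded empirical power.

**Example 4 (The phase matters).** Let
$$
\varphi(\theta)=\sum_{q\ge1}2^{-q}\sin(2^{4^q}\theta),\qquad\Psi=e^{i\varphi}.
$$
This filter is real, absolutely summable, and has the same gain as the identity filter. Since $|\varphi|\le1$, we have $|\Psi(\theta)-\Psi(\theta')|\ge|\varphi(\theta)-\varphi(\theta')|/2$. Applying (4.1) to $\varphi$ and $\Psi$ shows that (L) fails. So this filter turns some ergodic white noise into a white noise that is not ergodic.

**Example 5 (A dense pass band).** Let $A$ be a symmetric dense union of open arcs with geometrically decaying lengths $\ell_q$ and $\lambda(A)<\varepsilon$. Take $\Psi=\mathbf 1_A$. Then $\|\Psi(\cdot+h)-\Psi\|_{L^2}^2\le2\sum_q\min(\ell_q,h)$, so (L) holds by (4.1). However, $\overline I=1$. The output has variance below $\varepsilon$, yet for some ergodic white noise its empirical power has upper limit $1$.

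### 4.2 Clustering Filtered Processes

We recall the dissimilarity measure of Peng et al. (2019). For a path $\mathbf x$ of length $n$, let $\mu^*_{l,m}(\mathbf x)$ and $\nu^*_{l,m}(\mathbf x)$ be the empirical mean and covariance matrix of the windows $(x_t,\dots,x_{t+m-1})$, $l\le t\le n-m+1$. For two paths, truncated to their common length $n$, put
$$
\widehat{d^*}(\mathbf x,\mathbf y)=\sum_{m=1}^{m_n}\sum_{l=1}^{n-m+1}w_mw_l\Big(\|\mu^*_{l,m}(\mathbf x)-\mu^*_{l,m}(\mathbf y)\|+\|\nu^*_{l,m}(\mathbf x)-\nu^*_{l,m}(\mathbf y)\|_F\Big).
$$
The population version $d^*$ uses the true means and covariance matrices, and sums over all $m,l\ge1$.

Given the number $\kappa\ge2$ of clusters, their offline algorithm starts with the farthest pair of paths as centers. It adds farthest paths until there are $\kappa$ centers, and then assigns each path to the nearest cluster. It is *weakly consistent* if it groups the paths by mean and covariance with probability tending to one as their lengths grow. It is *strongly consistent* if almost surely it does so for all sufficiently large lengths.

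We assume that $m_n\to\infty$, that $m_n\le n/2$, and that the weights are positive with $\sum_jjw_j<\infty$. This is stronger than the weight assumption of Peng et al., and it excludes $w_j=1/(j(j+1))$. It lets us prove the required convergence directly.

**Corollary 4.1.** *Let $\psi\ne0$ be a filter. Consider finite datasets whose paths are outputs of $\psi$ applied to centered WSE processes with bounded spectral densities, with $\kappa\ge2$ known.*

1. *The offline algorithm is weakly consistent on all these datasets.*
2. *It is strongly consistent on all of them if and only if $\psi$ is admissible.*
3. *If $\psi$ is not admissible, there is a dataset with three paths and two clusters on which the algorithm almost surely errs for infinitely many lengths.*

*Proof.* The number $r=n-m-l+2$ of windows satisfies $n/r\le4l$: if $l\le n/4$ then $r\ge n/4$, and otherwise $n<4l$. Each observation lies in at most $m$ windows. Hence
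$$
\|\mu^*_{l,m}(\mathbf x)\|^2+\operatorname{tr}\nu^*_{l,m}(\mathbf x)\le4lm\,S_n(\mathbf x).
$$
The Frobenius norm of a covariance matrix is at most its trace. So the $(m,l)$ term of $\widehat{d^*}(\mathbf x,\mathbf y)$ is at most a constant times
$$
mw_m\,lw_l\,\big(1+S_n(\mathbf x)+S_n(\mathbf y)\big). \tag{4.2}
$$
By dominated convergence, $\widehat{d^*}\to d^*$ almost surely for WSE paths.

The limit $d^*$ vanishes exactly within clusters. Once every within-cluster distance is smaller than every between-cluster distance, the algorithm selects one center in each cluster and assigns all paths correctly. By Theorem 2.7, it is therefore strongly consistent when $\psi$ is admissible.

For general $\psi$, let $\psi^R$ be its restriction to $|j|\le R$, which is admissible. For an input with spectral density $f$,
$$
\sup_n\mathbb ES_n\big((\psi-\psi^R)*X\big)\le\|f\|_\infty\|\psi-\psi^R\|^2\to0\qquad(R\to\infty).
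$$
By the Cauchy–Schwarz inequality, each term of $\widehat{d^*}$ then converges in probability to the corresponding term of $d^*$. The bound (4.2) controls the tails of the series in expectation, uniformly in $n$. So $\widehat{d^*}\to d^*$ in probability, which proves part 1.

Finally, suppose $\psi$ is not admissible. Take $Z$ and $\eta$ from (2.11), and let $W$ be i.i.d. standard normal. For $\varepsilon>0$, consider the paths
$$
\mathbf x_1=\psi*Z,\qquad\mathbf x_2=\psi*W,\qquad\mathbf x_3=(1+\varepsilon)\,\psi*W,
$$
all of length $n$. The true clusters are $\{1,2\}$ and $\{3\}$.

The term $m=l=1$ of $\widehat{d^*}$ compares sample means and sample variances. By (2.11), infinitely often either the sample mean of $\mathbf x_1$ exceeds $\sqrt{\eta/2}$ in modulus, or its sample variance differs from $\|\psi\|^2$ by more than $\eta/2$. Thus, almost surely,
$$
\limsup_n\widehat{d^*}(\mathbf x_1,\mathbf x_2)\ge\eta':=w_1^2\min\{\sqrt{\eta/2},\ \eta/2\}.
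$$
On the other hand, $\widehat{d^*}(\mathbf x_2,\mathbf x_3)$ converges to a constant multiple of $(1+\varepsilon)^2-1$. Choose $\varepsilon$ so that this limit is below $\eta'/3$. By the triangle inequality, $\{2,3\}$ is then strictly the closest pair infinitely often. Each time, the algorithm returns $\{1\}$ and $\{2,3\}$. This proves part 3 and completes part 2. ∎

## 5 Conclusion and Future Perspectives

Strict-sense ergodicity survives every filter whose output is defined, while wide-sense ergodicity does not. For white noise inputs, and for the class of inputs with bounded spectral density, it survives exactly when:

1. the gain is Riemann integrable, up to a null set;
2. the coefficients satisfy $\sum_j\psi_j^2\log(2+|j|)<\infty$.

The same two conditions decide whether covariance-based offline clustering, with the weights of Section 4.2, remains strongly consistent after filtering.

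Two questions remain open. Theorem 3.1 gives the sharp tail rate for arbitrary input spectra, but it does not describe each individual filter that preserves all WSE processes. Also, the construction in Proposition 2.5 controls only second moments, so condition (L) may be relaxed for inputs with uniformly bounded higher moments.
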